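# Hanson–Wright Rates under Finite Variance: PAC-Bayesian Analysis of U-Statistics for Counterfactual Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds on counterfactual risk usually concern weighted sample means. Bias-corrected doubly robust estimation and the offline evaluation of learning algorithms lead instead to U-statistics, whose importance-weighted kernels can be heavy-tailed. We study how well the mean of such a kernel can be estimated from $n$ i.i.d. records when only its variance is assumed finite.

For a kernel of order two and any integer $1\le t\le n/128$, we construct an estimator whose error is
$$O\big(\sigma_1\sqrt{t/n}+\sigma_2\sqrt t/n+\tau_2t/n\big)$$
with probability at least $1-e^{-t}$. Here $\sigma_1,\sigma_2$ are the $L^2$ norms of the Hoeffding components, and $\tau_2\le\sigma_2$ is the operator norm of the second. This is the Hanson–Wright rate of Gaussian data, whereas median-of-means pays $\sigma_2t/n$. The result extends to every fixed order. It is minimax optimal in terms of these two kinds of norms, up to constants depending on the order, and has a PAC-Bayesian form for risks in $[0,1]$.

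For nonnegative kernels of any order, a second estimator gives a PAC-Bayesian certificate without any overlap assumption, and has sub-Gaussian deviations when the variance is finite. The first estimator takes time exponential in $t$. The second solves a convex program.

**Keywords:** contextual bandits, PAC-Bayes, U-statistics, heavy tails

## 1 Introduction

Off-policy evaluation estimates the performance of a new decision rule from records collected under an old one. Importance weights correct the mismatch, but they can be very large. The usual remedy clips the logging probabilities at a level $p_{\min}$, and the resulting guarantees deteriorate as $p_{\min}$ decreases (London and Sandler, 2019). Wang et al. (2019) sought PAC-Bayesian bounds that converge faster or depend less on this level. They named doubly robust estimation and offline evaluation in sequential decision making as the next problems.

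For a fixed policy with known propensities, clipping is no longer needed: Sakhi et al. (2024) obtain PAC-Bayesian bounds governed by a second moment. The two further problems raise a new difficulty. Correcting the bias of a doubly robust estimator requires an average over pairs of records, and evaluating an $m$-round learner leads to an average over $m$-tuples. Both are U-statistics.

The sharp exponential inequalities for U-statistics require bounded kernels or higher moments (Giné et al., 2000; Adamczak, 2006). The PAC-Bayesian bounds of Ralaivola et al. (2010) also require boundedness. Under finite variance, the best general deviation bound we know is that of Joly and Lugosi (2016); see also Minsker and Wei (2020) and the survey of Pitcan (2017). For kernels of high rank, it is polynomially worse in $\ln(1/\delta)$ than the Gaussian limit suggests. This matters for policy learning, where $\ln(1/\delta)$ is joined by a Kullback–Leibler (KL) term that may grow with $n$.

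We remove this loss for kernels of order two. For every fixed order, we determine the minimax deviation in terms of the $L^2$ and operator norms. This is an analogue, for U-statistics, of the sub-Gaussian estimation of mean vectors (Lugosi and Mendelson, 2019). We then derive PAC-Bayesian bounds for both counterfactual problems.

## 2 Contextual bandits

In each round, a context $x\in\mathcal X$ is drawn from a fixed distribution. The learner picks an action $k$ from a finite set $\mathcal K$ and observes a reward $y\in[0,1]$ with conditional mean $r(x,k)$. We call $z=(x,k,y)$ a *record*.

A hypothesis $h$ is one of two things:

1. a map $h:\mathcal X\to\mathcal K$, with expected reward $G(h)$;
2. an $m$-round learning algorithm, which plays $k$ in round $s$ with probability $\pi^h_s(x,k\mid z_1,\dots,z_{s-1})$, with expected average reward $G(h)$.

Drawing $h$ from a distribution $\mathbb Q$ and executing it has counterfactual risk $R(\mathbb Q)=1-\mathbb E_{h\sim\mathbb Q}G(h)$. All spaces are standard Borel, and all functions are jointly measurable.

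## 3 Off-policy evaluation

**Assumption 1** (Independent records). The log $Z_1,\dots,Z_n$ is i.i.d. with an unknown law $\nu$. In the bandit applications, $\nu$ is generated by a fixed logging policy $\pi_0$.

We wish to estimate $\theta=\mathbb Ef(Z_1,\dots,Z_m)$ for a known symmetric kernel $f$. The U-statistic $U_n$ is the average of $f$ over all $m$-subsets of the log.

**Doubly robust estimation.** Suppose $\pi_0$ is unknown, and fix guesses $\hat\pi_0>0$ and $\hat r\in[0,1]$ independently of the log. For a map $h$, put
$$w(z)=\frac{\mathbb I\{k=h(x)\}}{\hat\pi_0(x,k)},\qquad e(z)=w(z)\big(y-\hat r(x,k)\big),\qquad g(z)=\hat r(x,h(x))+e(z).$$
The sample mean of $g$ is the doubly robust estimator (Dudík et al., 2011). Its bias is the inner product $\langle\Delta_\pi,\Delta_r\rangle$ over contexts, where $\Delta_\pi(x)=\mathbb E[w\mid x]-1$ and $\Delta_r(x)=(r-\hat r)(x,h(x))$.

Robins et al. (2008) reduce this bias with a second-order term. Let $\phi:\mathcal X\to\mathbb R^d$ be known features with $\mathbb E\phi\phi^\top=I$, and let $\Pi$ project onto their span. Set $\alpha(z)=(w(z)-1)\phi(x)$ and $\beta(z)=e(z)\phi(x)$. Let $f^h$ be the symmetrization of
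$$g(z)-\alpha(z)^\top\beta(z').\tag{1}$$
Its mean is $G(h)+\mathrm{bias}(h)$, where
$$\mathrm{bias}(h)=\langle\Delta_\pi-\Pi\Delta_\pi,\ \Delta_r-\Pi\Delta_r\rangle-\langle\Pi\Delta_\pi,\ \Delta_\pi\Delta_r\rangle.\tag{2}$$
Only a product of approximation errors and a third-order term remain.

**Learning algorithms.** Suppose $\pi_0$ is known and $h$ is an $m$-round learner. Let $f^h$ be the symmetrization of
$$\Big(\frac1m\sum_{s=1}^my_s\Big)\prod_{s=1}^m\frac{\pi^h_s(x_s,k_s\mid z_1,\dots,z_{s-1})}{\pi_0(x_s,k_s)}.\tag{3}$$
This kernel is nonnegative. Its mean is at most $G(h)$, with equality if $\pi_0$ is positive on every action that $h$ may play.

**Norms of a kernel.** A symmetric square-integrable kernel has the decomposition (Hoeffding, 1948)
$$f(z_1,\dots,z_m)=\theta+\sum_{\emptyset\ne J\subseteq[m]}f_{|J|}(z_J).\tag{4}$$
Each $f_j$ is symmetric and *canonical*, meaning that it integrates to zero in each argument. For $F\in L^2(\nu^i)$, define
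$$\|F\|_{\rm op}=\sup\Big\{\int F\cdot(\varphi_1\otimes\dots\otimes\varphi_i)\,d\nu^i:\ \|\varphi_s\|_2\le1\Big\},$$
with $\|F\|_{\rm op}=|F|$ when $i=0$. Write $\sigma_j=\|f_j\|_2$ and $\tau_j=\|f_j\|_{\rm op}$. Then $\tau_1=\sigma_1$ and $\tau_j\le\sigma_j$. For kernel (1), the ratio $\sigma_2/\tau_2$ can be of order $\sqrt d$.

Throughout, $C,c$ denote positive absolute constants, and $C_m,c_m$ depend only on $m$.

**Theorem 3.1** (Median-of-means (Joly and Lugosi, 2016)). *Suppose that $f$ has variance $\sigma^2$ and $f_1=\dots=f_{q-1}=0$. For $1\le t\le c_mn$, a median of block U-statistics has error at most $C_m\sigma(t/n)^{q/2}$ with probability at least $1-2e^{-t}$.*

Keeping the components separate in their argument gives the bound $C_m\sum_j\sigma_j(t/n)^{j/2}$. We use this stronger form for comparison.

## 4 PAC-Bayesian bounds for U-statistics

Fix a prior $\mathbb P$ on the hypotheses. For order one, the following certificate replaces clipping.

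**Theorem 4.1** (Logarithmic smoothing (Sakhi et al., 2024)). *Let $f^h$ be kernel (3) with $m=1$, and fix $\lambda>0$. With probability at least $1-\delta$, for all $\mathbb Q$,*
$$R(\mathbb Q)\le1-\mathbb E_{\mathbb Q}\frac1\lambda\sum_{i=1}^n\ln\Big(1+\frac{\lambda f^h(Z_i)}n\Big)+\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln(1/\delta)}\lambda.$$

### 4.1 Proposed results

**The stable-box estimator.** Fix an integer $1\le t\le n/(32m^2)$. Put $B=32mt$ and $\ell=\lfloor n/(mB)\rfloor$.

1. Form disjoint blocks $W^s_b$ of $\ell$ records each, for $s\in[m]$ and $b\in[B]$.
2. Let $M(b_1,\dots,b_m)$ be the average of $f$ over $W^1_{b_1}\times\dots\times W^m_{b_m}$.
3. Call a box $I_1\times\dots\times I_m\subseteq[B]^m$ *large* if every side has at least $3B/4$ elements, and *medium* if every side has at least $B/2$.
4. For each large box, compute the range of the averages of $M$ over its medium sub-boxes.
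5. Choose a large box with the shortest range, and let $\hat\theta_t$ be the average of $M$ over it.

The estimator uses no knowledge of $\nu$ or of any norm. To state its guarantee, take independent samples $(Z^s_q)_{q\le n}$ from $\nu$. For $0\le i\le j$, set
$$\Gamma_{j,i}=\mathbb E\Big\|n^{-(j-i)/2}\sum_{q_1,\dots,q_{j-i}\le n}f_j\big(Z^1_{q_1},\dots,Z^{j-i}_{q_{j-i}},\,\cdot\,,\dots,\,\cdot\,\big)\Big\|_{\rm op}.$$
We have $\Gamma_{j,j}=\tau_j$. We also have $\Gamma_{j,i}\le\sigma_j$, because the summands are orthogonal and $\|\cdot\|_{\rm op}\le\|\cdot\|_2$.

**Theorem 4.2** (Deviations under finite variance). *Under Assumption 1, let $f$ be a symmetric kernel of order $m$ with finite variance. For every integer $1\le t\le n/(32m^2)$, with probability at least $1-e^{-t}$,*
$$|\hat\theta_t-\theta|\le\varepsilon_t:=6(48m)^m\sum_{j=1}^mn^{-j/2}\sum_{i=0}^jt^{i/2}\,\Gamma_{j,i}.\tag{5}$$
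*In particular,*
$$\varepsilon_t\le C_m\sum_{j=1}^m\frac{\sigma_j\,t^{(j-1)/2}+\tau_j\,t^{j/2}}{n^{j/2}},\tag{6}$$
*and for $m=2$,*
$$\varepsilon_t\le C\Big(\sigma_1\sqrt{\frac tn}+\frac{\sigma_2\sqrt t}n+\frac{\tau_2\,t}n\Big).\tag{7}$$

Every term of (6) is necessary, even for an estimator that is given bounds on the norms.

**Theorem 4.3** (Optimality). *Let $m\le n$ and $1\le t\le n$. Fix $\bar\sigma_j\ge\bar\tau_j>0$ for $j\le m$, with $\bar\sigma_1=\bar\tau_1$. Call a law admissible for a kernel if $\sigma_j\le\bar\sigma_j$ and $\tau_j\le\bar\tau_j$ for all $j$. For a suitable $c_m>0$, put*
$$\underline\varepsilon=c_m\sum_{j=1}^m\frac{\bar\sigma_j\,t^{(j-1)/2}+\bar\tau_j\,t^{j/2}}{n^{j/2}}.$$

*(i) There is a kernel of order $m$ such that every estimator, under some admissible law, errs by at least $\underline\varepsilon$ with probability greater than $e^{-t}$.*

*(ii) There is a class of at most $e^{t+2}$ kernels of order $m$ such that every simultaneous estimator, under some law admissible for all of them, errs by at least $\underline\varepsilon$ on one of them with probability at least $1/3$.*

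**The PAC-Bayesian form.** Let each $h$ have a kernel $f^h$ of order $m$ with finite variance. Write $\bar\theta(h)$ for the projection of its mean onto $[0,1]$, and project each $\hat\theta_t(h)$ likewise.

Fix an integer $1\le\lambda\le n/(32m^2)$, and let $J_t=[\hat\theta_t-t/\lambda,\ \hat\theta_t+t/\lambda]$. Take the least $s\ge1$ for which $[0,1]\cap\bigcap_{s\le t\le\lambda}J_t$ is nonempty. Let $\tilde\theta_\lambda(h)$ be the left endpoint of that set.

**Theorem 4.4** (PAC-Bayes bound). *Let $s_\lambda(h)$ be the largest integer $t\in[1,\lambda]$ with $\varepsilon_t(h)>t/\lambda$, or zero if there is none. Under Assumption 1, with probability at least $1-\delta$, for all $\mathbb Q$,*
$$\mathbb E_{\mathbb Q}|\tilde\theta_\lambda-\bar\theta|\le\frac{2\,\mathbb E_{\mathbb Q}s_\lambda+6\,\kappa(\mathbb Q)}\lambda,\qquad\kappa(\mathbb Q)=\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac3\delta.\tag{8}$$
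*If $m=2$, $\tau_2(h)\le\tau$ for all $h$, and $\lambda\le cn/(1+\tau)$, the right side is at most*
$$C\lambda\,\mathbb E_{\mathbb Q}\Big[\frac{\sigma_1^2}n+\frac{\sigma_2^2}{n^2}\Big]+\frac{6\,\kappa(\mathbb Q)}\lambda.\tag{9}$$

**Corollary 4.5** (Doubly robust counterfactual risk). *Use kernel (1). Suppose that, for every $h$, we have $\mathbb Ew^2<\infty$ and $\sigma_1(h)\le\sigma$, and that the covariance matrices of $\alpha$ and $\beta$ have spectral norm at most $\chi$, where $\chi\ge1$. Fix $\kappa\ge1$ and let $n\ge128$. There is a choice of $\lambda$, depending only on $(n,\sigma,\chi,d,\kappa)$, such that with probability at least $1-\delta$, every $\mathbb Q$ with $\kappa(\mathbb Q)\le\kappa$ satisfies*
$$\big|R(\mathbb Q)-(1-\mathbb E_{\mathbb Q}\tilde\theta_\lambda)\big|\le\mathbb E_{\mathbb Q}|\mathrm{bias}|+C\Big(\sigma\sqrt{\frac\kappa n}+\chi\,\frac{\sqrt{d\kappa}+\kappa}n\Big).\tag{10}$$

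**Nonnegative kernels.** When $f\ge0$, a certificate is available without any bound on the norms. Give each $m$-subset $S\subseteq[n]$ a weight $a_S$, and call $L_i(a)=\sum_{S\ni i}a_S$ the *load* of record $i$. With $\psi(u)=u-\ln(1+u)$, define
$$\check\theta_\lambda=\max\Big\{\sum_Sa_S-\frac1\lambda\sum_{i=1}^n\psi\big(\lambda L_i(a)\big):\ 0\le a_S\le f(Z_S)\Big/\binom nm\Big\}.\tag{11}$$
For $m=1$, the maximum is attained at $a_i=f(Z_i)/n$, and (11) is the estimator of Theorem 4.1. Put
$$q_j=\mathbb E\big[\mathbb E[f\mid Z_1,\dots,Z_j]^2\big],\qquad\gamma_j=\frac{\binom mj\binom{n-m}{m-j}}{\binom nm},\qquad V=\sum_{j=1}^mj\,\gamma_j\,q_j.$$

**Theorem 4.6** (Nonnegative kernels of any order). *Under Assumption 1, let $f\ge0$ be symmetric of order $m\le n$, with finite mean $\theta$. For every $\lambda>0$,*
$$\mathbb Ee^{\lambda(\check\theta_\lambda-\theta)}\le1,\qquad\mathbb Ee^{\lambda(\theta-\check\theta_\lambda)}\le e^{\lambda^2V},\qquad V\le m\operatorname{Var}(U_n)+\frac{m^2\theta^2}n.\tag{12}$$
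*Consequently, for $m$-round learners with kernel (3) and fixed $\lambda$, with probability at least $1-\delta$, for all $\mathbb Q$,*
$$R(\mathbb Q)\le1-\mathbb E_{\mathbb Q}\check\theta_\lambda+\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln(1/\delta)}\lambda.\tag{13}$$
*Suppose also that $\pi_0$ is positive on every action these learners may play. Then, with probability at least $1-\delta$, for all $\mathbb Q$, the right side of (13) exceeds $R(\mathbb Q)$ by at most*
$$\lambda\,\mathbb E_{\mathbb Q}V+\frac{2\big(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln(1/\delta)\big)}\lambda.$$

### 4.2 Outline of proof

Appendix A states the standard tools, and Appendix B gives the full arguments.

For Theorem 4.2, we first show that, with probability at least $1/2$, every medium box has an average close to $\theta$. This step needs only second moments. It follows the sampling lemmas for the cut norm (Alon et al., 2003; Rudelson and Vershynin, 2007).

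The property survives the deletion of blocks. Concentration in Hamming distance therefore shows that, with probability at least $1-e^{-t}$, it holds inside some large box. Any two large boxes share a medium one, so the most stable large box is accurate.

Selecting a subsample on which all large averages agree is the resilience principle of Steinhardt et al. (2018). Acharya et al. (2022) use a related submatrix search for corrupted random graphs.

Theorem 4.3 constructs laws under which, with probability at least $e^{-t/2}$, the log looks like a sample on which the kernel is constant. For $j=1$, this is a standard rare-event argument (see Devroye et al., 2016). Theorem 4.4 combines the interval-intersection device of that paper with a change of measure.

Theorem 4.6 rests on the fact that replacing record $i$ destroys at most its load. We apply this along the coupling of Marton (1996), with a cost of the kind studied by Samson (2007). Related ideas are the deletion method of Janson and Ruciński (2004) and the reweighting by local Hájek projections of Chaudhuri et al. (2024).

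### 4.3 Discussion

The results improve on earlier bounds in four ways.

- **Order two.** The term $\sigma_2t/n$ becomes $\sigma_2\sqrt t/n+\tau_2t/n$. The loss of median-of-means is real. Take $f(z,z')=\sqrt A\,\mathbb I\{z=z'\}$, with $\nu$ uniform on $A=100\ell^2$ points and blocks of size $\ell\asymp n/t$. Most pairs of blocks contain no tie, so the median errs by order $t/n$, while (7) is of order $\sqrt t/n+t^2/n^2$. A similar square-root gain was known for identity testing (Diakonikolas et al., 2018).

- **Higher orders.** Replace the normalized sums in $\Gamma_{j,i}$ by their Gaussian limits. The inner sum in (5) then becomes the classical two-sided estimate of the $L^t$ norm of a Gaussian chaos (Arcones and Giné, 1993; Latała, 2006). Thus (5) has the form of the Gaussian bound at every order.

- **Doubly robust evaluation.** For constant $\sigma$ and $\chi$, the second-order term of (10) is $O(\sqrt{\kappa/n})$ whenever $d$ and $\kappa$ are both $O(n)$. The median-of-means bound needs the product $d\kappa$ to be $O(n)$.

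- **Learning algorithms.** For a tuned $\lambda$, the excess in (13) is of order $\sqrt{\kappa(\mathbb Q)\,\mathbb E_{\mathbb Q}V}$. The KL term enters under a square root at every order, and no $p_{\min}$ appears.

The last bound can be compared with those that assume $\pi_0\ge p_{\min}$. In that case $q_j\le p_{\min}^{-j}$. Since $\gamma_j\le\binom mj(m/n)^j$, we get $V\le em^2/(np_{\min})$ once $np_{\min}\ge m^2$. For $m=1$, this recovers the square-root Bernstein rate of Wang et al. (2019). For larger $m$, repeated replay by rejection sampling (Li et al., 2011; Dudík et al., 2012) has worst-case variance smaller by a factor of order $m$. Theorem 4.6 is therefore most useful when $p_{\min}$ is tiny or zero.

The results have three limitations. The constants in Theorem 4.2 are large and grow quickly with $m$. A direct search over boxes takes $e^{O(m^2t)}$ steps, and program (11) has $\binom nm$ variables. Finally, Theorem 4.3 establishes optimality over all kernels with given norms; we do not prove optimality within the particular families (1) and (3).

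## 5 Conclusion

With i.i.d. records, a finite variance suffices to estimate the mean of a second-order kernel at the Hanson–Wright rate. At every fixed order, (6) is the minimax deviation in terms of the $L^2$ and operator norms. Together with the certificate for nonnegative kernels, this extends PAC-Bayesian counterfactual analysis beyond sample means without clipping.

Two questions remain open. For $m\ge3$, we do not know whether some estimator attains (5) with $\Gamma_{j,i}$ replaced by its Gaussian limit, uniformly over laws. We also do not know whether (7) can be attained in time polynomial in $t$.

## A Appendix

**Theorem A.1** (Hamming concentration (Talagrand, 1995)). *Let $W$ have $N$ independent coordinates, and suppose $\Pr(W\in\mathcal A)\ge1/2$. The Hamming distance from $W$ to $\mathcal A$ is at least $s$ with probability at most $2e^{-s^2/N}$.*

**Theorem A.2** (Symmetrization and contraction (Boucheron et al., 2013, Chapter 11)). *Let $\epsilon_b$ be independent uniform signs, independent of all other variables.*

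*(i) For i.i.d. $W_b$ and a countable class $\mathcal G$ with an integrable envelope,*
$$\mathbb E\sup_{g\in\mathcal G}\sum_b\big(|g(W_b)|-\mathbb E|g(W_b)|\big)\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_b\epsilon_bg(W_b).$$

*(ii) For independent centered vectors $X_b$ in a separable normed space,*
$$\mathbb E\Big\|\sum_b\epsilon_bX_b\Big\|\le2\,\mathbb E\Big\|\sum_bX_b\Big\|.$$

**Theorem A.3** (Change of measure (see Catoni, 2007)). *Let $\xi(h)$ be a function of the log with $\mathbb Ee^{\xi(h)}\le1$ for every $h$. With probability at least $1-\delta$, all $\mathbb Q$ satisfy $\mathbb E_{\mathbb Q}\xi\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln(1/\delta)$.*

## B Detailed proofs

### B.1 Proof of Theorem 4.2

Let $W$ be the collection of all $mB$ blocks, and define
$$D(W)=\sup_{u^1,\dots,u^m\in[-1,1]^B}\ B^{-m}\sum_{b\in[B]^m}\big(M(b)-\theta\big)\prod_{s=1}^mu^s_{b_s}.$$

**Bounding the expectation.** We claim that
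$$\mathbb ED\le\bar D:=\sum_{j=1}^m\binom mj\Big(\frac{8m}{\sqrt n}\Big)^j\sum_{i=0}^j\binom ji\,t^{i/2}\,\Gamma_{j,i}.\tag{14}$$

Let $\mu=\nu^\ell$ be the law of a block. Let $F_j(w_1,\dots,w_j)$ be the average of $f_j$ over $w_1\times\dots\times w_j$. Assign to each argument $s\in[j]$ one of three types. Each type specifies a family of signed measures $\Lambda_s$:

- type $\mathsf e$: $B^{-1}\sum_bu_b\delta_{W^s_b}$, with $u\in[-1,1]^B$;
- type $\mathsf r$: $\pm B^{-1}\sum_b\epsilon^s_b\delta_{W^s_b}$, with independent uniform signs $\epsilon^s_b$;
- type $\mathsf p$: $\Phi\,d\mu$, with $\|\Phi\|_{L^2(\mu)}\le1$.

For an assignment of types, let $N_j$ be the supremum of $\int F_j\,d(\Lambda_1\otimes\dots\otimes\Lambda_j)$ over these families. By separability, it can be taken over countable subfamilies. Decomposition (4) gives
$$\mathbb ED\le\sum_{j=1}^m\binom mj\,\mathbb EN_j(\mathsf e,\dots,\mathsf e).$$

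Fix an argument $s$ and the types of the other arguments. Condition on the blocks and signs of those other arguments. Let $\mathcal G$ be the class of functions of argument $s$ obtained by integrating out the others. According to the type of $s$, the value of $N_j$ is
$$\mathsf e:\ \sup_{\mathcal G}\frac1B\sum_b|g(W^s_b)|,\qquad\mathsf r:\ \sup_{\mathcal G}\Big|\frac1B\sum_b\epsilon^s_bg(W^s_b)\Big|,\qquad\mathsf p:\ \sup_{\mathcal G}\|g\|_{L^2(\mu)}.$$
Since $\mathbb E|g|\le\|g\|_2$, Theorem A.2(i) yields
$$\mathbb EN_j(\dots,\mathsf e,\dots)\le\mathbb EN_j(\dots,\mathsf p,\dots)+2\,\mathbb EN_j(\dots,\mathsf r,\dots).$$
Applying this to each argument in turn, and using symmetry, we obtain
$$\mathbb EN_j(\mathsf e,\dots,\mathsf e)\le\sum_{i=0}^j\binom ji\,2^{j-i}\,\mathbb EN_j(\mathsf r^{\,j-i},\mathsf p^{\,i}).\tag{15}$$

Consider an argument of type $\mathsf p$, with test function $\Phi$. For $q\le\ell$, let $\Phi_q$ be the conditional expectation of $\Phi-\mathbb E\Phi$ given the $q$-th record of the block. Because $f_j$ is canonical, integrating the block average against $\Phi\,d\mu$ is the same as integrating $f_j$ against $\varphi\,d\nu$, where $\varphi=\ell^{-1}\sum_q\Phi_q$. Bessel's inequality gives $\sum_q\|\Phi_q\|_2^2\le1$, and hence $\|\varphi\|_2\le\ell^{-1/2}$.

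Next consider an argument of type $\mathsf r$, and condition on all other randomness. The contributions of its blocks are independent centered vectors, measured in the operator norm of the $i$ arguments of type $\mathsf p$. Theorem A.2(ii) removes the signs at the cost of a factor $2$. This leaves $(B\ell)^{-1}$ times a sum over $B\ell$ records. By Jensen's inequality, extending the sum to $n$ independent records does not decrease the expected norm.

Treating the arguments one at a time gives
$$\mathbb EN_j(\mathsf r^{\,j-i},\mathsf p^{\,i})\le\ell^{-i/2}\Big(\frac{2\sqrt n}{B\ell}\Big)^{j-i}\Gamma_{j,i}.$$
Since $\ell\ge n/(2mB)$, we have $\ell^{-1/2}\le8m\sqrt{t/n}$ and $4\sqrt n/(B\ell)\le8m/\sqrt n$. Substituting in (15) proves (14).

**Existence of a good box.** By Markov's inequality, $\mathcal A=\{D\le2\bar D\}$ has probability at least $1/2$. By Theorem A.1, outside an event of probability at most
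$$2\exp\Big(-\frac{(B/4)^2}{mB}\Big)=2e^{-2t}\le e^{-t},$$
some $W'\in\mathcal A$ differs from $W$ in fewer than $B/4$ blocks.

The blocks on which they agree define a large box $I^*$. On this box, the arrays computed from $W$ and $W'$ coincide. Given a medium sub-box of $I^*$, take the $u^s$ to be the indicators of its sides, changing the sign of $u^1$ if needed. This shows that its average is within
$$\eta:=2^{m+1}\bar D$$
of $\theta$.

**Accuracy of the selected box.** The range of $I^*$ is at most $2\eta$, so the same holds for the selected box $\hat I$. The intersection $\hat I\cap I^*$ is a medium sub-box of both. Its average is therefore within $2\eta$ of $\hat\theta_t$ and within $\eta$ of $\theta$. Hence
$$|\hat\theta_t-\theta|\le3\eta=6\cdot2^m\bar D.$$
The inequality $\binom mj\binom ji\le3^m$ now gives (5). Bounds (6) and (7) follow from $\Gamma_{j,j}=\tau_j$, $\Gamma_{j,i}\le\sigma_j$ and $t\ge1$. ∎

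### B.2 Proof of Theorem 4.3

**Two nearly indistinguishable models.** Let a record be $z=(\zeta,v)\in\{0,1\}\times[0,1]^N$, where $N$ is a large integer. Put $\eta=t/(8n)$ and $A=\lceil4n^2N/t\rceil$.

- Under $\nu'$, we have $\zeta=0$, and $v$ is uniform on the cube.
- To construct a random law $\nu$, draw $A$ independent uniform points of $[0,1]$ for each coordinate $l\le N$. Under $\nu$, each $v_l$ is uniform on its $A$ points, $\zeta$ is Bernoulli$(\eta)$, and these variables are independent.

Let $\mathcal E$ be the event that all logged records have $\zeta=0$ and that no two of them tie in any coordinate of $v$. Using $1-u\ge e^{-2u}$ on $[0,1/2]$, its probability under $\nu$ is
$$p=(1-\eta)^n\prod_{i<n}(1-i/A)^N\ge\exp\big(-2\eta n-Nn^2/A\big)\ge e^{-t/2}.$$
After averaging over the random points, the law of the log given $\mathcal E$ is exactly $(\nu')^n$.

**The kernels.** Define
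$$\varphi(z)=\frac{\zeta-\eta}{\sqrt{\eta(1-\eta)}},\qquad\Psi(z,z')=\frac1{\sqrt{N(A-1)}}\sum_{l=1}^N\big(A\,\mathbb I\{v_l=v_l'\}-1\big).$$
Under almost every $\nu$, both functions are canonical with unit $L^2$ norm. The $l$-th summand of $\Psi$ is the kernel of the orthogonal projection onto centered functions of $v_l$. These projections are mutually orthogonal, so $\|\Psi\|_{\rm op}=(N(A-1))^{-1/2}$.

Under $\nu'$, both functions are almost surely constant, with
$$|\varphi|\ge\sqrt{\frac t{8n}},\qquad|\Psi|=\sqrt{\frac N{A-1}}\ge\frac{\sqrt t}{2n}.$$

Select the largest of the $2m$ terms in $\underline\varepsilon$. For $j=1$, the $\bar\tau$ term is at least the $\bar\sigma$ term, so there are two cases.

- If it is the $\bar\tau_j$ term, take $g=\bar\tau_j\prod_{s\le j}\varphi(z_s)$. Then $\|g\|_2=\|g\|_{\rm op}=\bar\tau_j$.
- If it is the $\bar\sigma_j$ term with $j\ge2$, take
$$g=\bar\sigma_j\binom j2^{-1}\sum_{s<s'\le j}\Psi(z_s,z_{s'})\prod_{q\ne s,s'}\varphi(z_q).$$
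Then $\|g\|_2\le\bar\sigma_j$. Also $\|g\|_{\rm op}\le\bar\sigma_j\|\Psi\|_{\rm op}\le\bar\tau_j$ once $N$ is large enough.

Set $f=\sum_{J\subseteq[m],\,|J|=j}g(z_J)$. Under $\nu$, its mean is zero and its only nonzero component is $f_j=g$, so $\nu$ is admissible. Under $\nu'$, it equals a constant $\theta'$, so $\nu'$ is admissible too. The bounds on $|\varphi|$ and $|\Psi|$ show that $|\theta'|$ is at least $8^{-m/2}$ times the selected term. Choose $c_m$ so that $2\underline\varepsilon\le|\theta'|$.

**Part (i).** Suppose an estimator is strictly within $\underline\varepsilon$ of $\theta'$ with probability at least $1-e^{-t}$ under $\nu'$; otherwise we are done. Averaged over $\nu$, it is then at distance at least $\underline\varepsilon$ from zero with probability at least $e^{-t/2}(1-e^{-t})$. This exceeds $e^{-t}$ for $t\ge1$, so some admissible $\nu$ has the required property.

**Part (ii).** Let a record consist of $H=\lceil3e^t\rceil\le e^{t+2}$ independent parts, and let kernel $h$ apply $f$ to part $h$. Choose $h^*$ uniformly. Give part $h^*$ the law $\nu'$, and give the other parts independent copies of the random law $\nu$.

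The density of $(\nu')^n$ with respect to the averaged law of the log is $\mathbb I_{\mathcal E}/p$. The posterior of $h^*$ is therefore uniform on the parts where $\mathcal E$ holds. There are at least two such parts with probability $1-(1-p)^{H-1}\ge2/3$. Hence every guess of $h^*$ is wrong with probability at least $1/3$.

Estimates that all have error below $\underline\varepsilon$ would identify $h^*$. Averaging over the random laws proves the claim. ∎

### B.3 Proof of Theorem 4.4

Projection onto $[0,1]$ does not increase distances, so Theorem 4.2 applies to the projected quantities. Let $T(h)$ be the largest $t\le\lambda$ with $|\hat\theta_t-\bar\theta|>\varepsilon_t$, or zero if there is none. Then
$$\mathbb Ee^{T(h)/2}\le1+\sum_{t\ge1}e^{t/2}e^{-t}\le3.$$
By Theorem A.3, with probability at least $1-\delta$, every $\mathbb Q$ satisfies $\mathbb E_{\mathbb Q}T\le2\kappa(\mathbb Q)$.

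Put $s^*=\max\{s_\lambda,T\}+1$. Then $\bar\theta\in J_t$ for all $s^*\le t\le\lambda$, so the index selected by the estimator is at most $s^*$. If $s^*\le\lambda$, both $\bar\theta$ and $\tilde\theta_\lambda$ lie in $J_{s^*}$. If $s^*=\lambda+1$, both lie in $[0,1]$. In either case,
$$|\tilde\theta_\lambda-\bar\theta|\le\frac{2s^*}\lambda\le\frac{2(s_\lambda+T+1)}\lambda.$$
Averaging over $\mathbb Q$ and using $\kappa(\mathbb Q)\ge1$ gives (8).

For $m=2$, let $v=\sigma_1^2/n+\sigma_2^2/n^2$. By (7), $\varepsilon_t\le C_0(\sqrt{tv}+\tau t/n)$ for an absolute constant $C_0$. If $\lambda\tau\le n/(2C_0)$, then $\varepsilon_t>t/\lambda$ forces $t<4C_0^2\lambda^2v$. Thus $s_\lambda\le4C_0^2\lambda^2v$, which gives (9). ∎

### B.4 Proof of Corollary 4.5

We have $\mathbb E[e\mid x]=(1+\Delta_\pi)\Delta_r$. It follows that
$$\mathbb Eg=G(h)+\langle\Delta_\pi,\Delta_r\rangle,\qquad(\mathbb E\alpha)^\top\mathbb E\beta=\langle\Pi\Delta_\pi,(1+\Delta_\pi)\Delta_r\rangle.$$
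Subtracting gives (2). Since $G(h)\in[0,1]$, we obtain $|\bar\theta(h)-G(h)|\le|\mathrm{bias}(h)|$.

The component $f^h_2$ is the symmetrization of $-(\alpha(z)-\mathbb E\alpha)^\top(\beta(z')-\mathbb E\beta)$. Therefore
$$\sigma_2^2\le\operatorname{tr}(\operatorname{Cov}\alpha\,\operatorname{Cov}\beta)\le d\chi^2,\qquad\tau_2\le\|\operatorname{Cov}\alpha\|^{1/2}\|\operatorname{Cov}\beta\|^{1/2}\le\chi.$$

Put $\bar v=\sigma^2/n+d\chi^2/n^2$, and take $c\le1/128$ in Theorem 4.4. Applying (9) with
$$\lambda=\Big\lfloor\min\Big\{\sqrt{\kappa/\bar v},\ \frac{cn}{1+\chi}\Big\}\Big\rfloor$$
gives (10). If this integer is zero, take $\lambda=1$ instead. The right side of (10) is then at least $1$ for a suitable $C$, so the bound holds trivially. ∎

### B.5 Proof of Theorem 4.6

**The coupling.** Let $\tilde\nu$ be a law on logs with $\mathrm{KL}(\tilde\nu\|\nu^n)<\infty$, and draw $\tilde Z\sim\tilde\nu$. Let $p_i(\cdot)$ be the density, with respect to $\nu$, of $\tilde Z_i$ given $\tilde Z_{<i}$.

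Given $\tilde Z$, treat the coordinates independently. With probability $u_i=(1-1/p_i(\tilde Z_i))_+$, draw $Z_i$ from the law proportional to $(1-p_i)_+\,d\nu$ and set $E_i=1$. Otherwise set $Z_i=\tilde Z_i$ and $E_i=0$.

Conditionally on all variables with index below $i$,
$$\Pr(Z_i\in dz,\,E_i=0)=\min\{p_i(z),1\}\,\nu(dz),\qquad\Pr(Z_i\in dz,\,E_i=1)=(1-p_i(z))_+\,\nu(dz).\tag{16}$$
Hence $Z_i$ has law $\nu$ and is independent of those variables. In particular, $Z\sim\nu^n$. With $\Upsilon(p)=p\ln p-p+1\ge0$, the chain rule reads
$$\mathrm{KL}(\tilde\nu\|\nu^n)=\sum_i\mathbb E\int\Upsilon(p_i)\,d\nu.\tag{17}$$

**The upper tail.** Let $a$ be feasible in (11) for the log $\tilde Z$. Subsets containing no redrawn record keep their kernel value, and the others contribute a nonnegative amount. Thus
$$U_n(Z)\ge\sum_Sa_S-\sum_iL_i(a)E_i.$$

For $s\ge0$ and $0\le u<1$, maximizing over $s$ gives $su\le\psi(s)+\psi^*(u)$, where $\psi^*(u)=-u-\ln(1-u)$. Condition on $\tilde Z$, apply this inequality with $s=\lambda L_i(a)$, and optimize over $a$. This yields
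$$\lambda\check\theta_\lambda(\tilde Z)\le\lambda\,\mathbb E[U_n(Z)\mid\tilde Z]+\sum_i\psi^*(u_i).$$

For $p\ge1$, we have $p\,\psi^*(1-1/p)=\Upsilon(p)$. Taking expectations and using (17), we get
$$\mathbb E_{\tilde\nu}[\lambda\check\theta_\lambda]\le\lambda\theta+\mathrm{KL}(\tilde\nu\|\nu^n).$$
Choose $d\tilde\nu\propto\exp(\min\{\lambda\check\theta_\lambda,N\})\,d\nu^n$. This gives $\ln\mathbb E\exp(\min\{\lambda\check\theta_\lambda,N\})\le\lambda\theta$. Letting $N\to\infty$ proves the first inequality of (12).

**The lower tail.** We may assume $V<\infty$. Let $a^\circ_S=f(Z_S)/\binom nm$ and $L_i^\circ=L_i(a^\circ)$. Since $\mathbb Ef(Z_S)f(Z_{S'})=q_j$ when $|S\cap S'|=j\ge1$,
$$\mathbb E\sum_i(L^\circ_i)^2=\mathbb E\sum_{S,S'}a^\circ_Sa^\circ_{S'}\,|S\cap S'|=V.$$

Keep the weights $a^\circ_S$ on subsets with no redrawn record, and set the others to zero. The result is feasible for $\tilde Z$, and its loads are at most $L_i^\circ$. Using $\psi(s)\le s^2/2$, we obtain
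$$\lambda\check\theta_\lambda(\tilde Z)\ge\lambda U_n(Z)-\sum_i\lambda L_i^\circ E_i-\frac{\lambda^2}2\sum_i(L_i^\circ)^2.$$

The records $Z_{>i}$ are independent of all variables with index at most $i$. By (16), therefore,
$$\mathbb E[\lambda L_i^\circ E_i]=\mathbb E\big[\lambda L_i^\circ\,(1-p_i(Z_i))_+\big]\le\frac{\lambda^2}2\,\mathbb E(L_i^\circ)^2+\mathbb E\int\Upsilon(p_i)\,d\nu,$$
where we used $(1-p)_+^2/2\le\Upsilon(p)$. Summing over $i$ gives
$$\mathbb E_{\tilde\nu}[\lambda\check\theta_\lambda]\ge\lambda\theta-\lambda^2V-\mathrm{KL}(\tilde\nu\|\nu^n).$$
Since $\check\theta_\lambda\ge0$, we may choose $d\tilde\nu\propto e^{-\lambda\check\theta_\lambda}\,d\nu^n$. This proves the second inequality of (12).

**The variance and the certificate.** The third inequality of (12) follows from
$$\operatorname{Var}(U_n)=\sum_{j\ge1}\gamma_j(q_j-\theta^2),\qquad q_j\ge\theta^2,\qquad\sum_jj\gamma_j=\frac{m^2}n.$$

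For (13), apply Theorem A.3 to $\xi=\lambda(\check\theta_\lambda-\theta)$ and use $\theta(h)\le G(h)$. For the final claim, apply it to $\xi=\lambda(\theta-\check\theta_\lambda)-\lambda^2V$ and use $\theta(h)=G(h)$. ∎
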